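# Can a Fisher Prior Make PAC-Bayes Bounds Independent of Width? ReLU Networks on Sloppy Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Mao and Chaudhari (2022) use sloppy eigenspectra in PAC-Bayes bounds in two ways: they adapt the posterior under an isotropic prior, or they build the prior from the Fisher Information Matrix (FIM) at initialization. We show that the second approach can be superpolynomially stronger. We consider bias-free ReLU networks, binary labels, and Gaussian inputs whose eigenvalues decay geometrically at a fixed rate. Under the Fisher prior, a one-hidden-layer network approximates any one-hidden-layer teacher of unit path norm to accuracy $\gamma$, up to scale, at a KL cost polynomial in $1/\gamma$. The cost is uniform over all widths above a polynomial threshold and all input dimensions above $\log(1/\gamma)$. For an explicit teacher, this gives a small generalization bound at width $m$ from $m^{o(1)}$ samples, while isotropic priors need $m^{1/2-o(1)}$ samples to certify any constant advantage, whatever the posterior. If the tail of the input spectrum is flattened, the Fisher prior loses its uniform polynomial guarantee, at least for posteriors with non-negligible margin. The results are asymptotic and the exponents are large.

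## 1 Introduction

Draw $k$ equally spaced lines through the origin in the plane of the two leading input coordinates, and give each pair of opposite sectors a label. A teacher with at most $4k$ neurons produces these labels. A PAC-Bayes bound for a wide student needs a posterior that predicts them and is close to the prior in Kullback-Leibler (KL) divergence. Table 1 shows how close it can be.

| Gaussian inputs | Prior | KL cost | Scope |
|---|---|---|---|
| Sloppy | Fisher | at most $k^{O(1)}$ | every labeling |
| Sloppy | Isotropic | at least $k^{\Omega(\log k)}$ | alternating labels, every posterior |
| Flat tail, same trace | Fisher | at least $\exp(k^{1/6})$ | most labelings, posteriors with relative margin $\exp(-k^{1/6})$ |

**Table 1.** The cost of a constant advantage over chance, for one hidden layer and sufficiently large width and input dimension.

Yang, Mao and Chaudhari (2022) call a spectrum *sloppy* if its tail decays geometrically, and they propose that sloppy inputs control the capacity of a network. They give four methods for computing PAC-Bayes bounds. Methods 1–3 keep an isotropic prior and align the posterior with the Hessian or the FIM. Method 4 also puts the FIM into the prior. In their experiments the difference is small: on MNIST with 600 hidden neurons, Methods 3 and 4 give 0.136 and 0.132.

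We ask how far each approach can be taken. Improving the posterior runs into a barrier that grows with the width. The Fisher prior passes this barrier, because it can move all the neurons together at a price that does not depend on their number.

### 1.1 Contributions

All results concern bias-free ReLU networks and Gaussian inputs.

1. Our main result is that **on sloppy inputs, the Fisher prior reaches every one-hidden-layer teacher of unit path norm at a cost polynomial in the inverse accuracy** (Theorem 1). The student has one hidden layer. Above mild thresholds, the cost does not depend on its width or on the input dimension. The posterior is a translate of the prior, so Method 4 allows it.

2. On the same inputs, **no posterior gives such a guarantee under an isotropic prior, at any fixed depth** (Theorem 4). This limits Methods 1–3 and every refinement of their posteriors, and it yields a superpolynomial separation (Corollary 5).

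3. **The guarantee of Theorem 1 fails for inputs with a flat tail**, even though the trace and the two label-relevant coordinates are unchanged (Theorem 6). This converse assumes a margin.

## 2 Background

Fix $c>0$. *Sloppy inputs* are
$$x\sim\mathcal N(0,\Sigma),\qquad \Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_i=e^{-c(i-1)}.$$
Up to scale, this is the synthetic distribution of Yang et al. Constants may depend on $c$. We write $|\cdot|$ for the Euclidean norm, $\hat x=x/|x|$, and $\sigma(r)=\max(r,0)$.

The student has width $m$ and one logit. Unless stated otherwise, it has one hidden layer:
$$f_\theta(x)=\mathbf a\cdot\sigma(\mathbf Wx),\qquad \theta=(\mathbf a,\mathbf W).$$
It predicts $+1$ if $f_\theta(x)>0$ and $-1$ otherwise. The initialization $\theta_0$ has independent $\mathcal N(0,1/\text{fan-in})$ entries.

A *teacher* is a finite sum $f^*(x)=\sum_l b_l\sigma(u_l\cdot x)$ with $|u_l|\le1$ and $\sum_l|b_l|\le1$.

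We call the labelings of Section 1 *$k$-sector labelings*. For such a labeling $y$, let $f_y(x)$ be $y(x)/(4k)$ times the distance from $(x_1,x_2)$ to the nearest of the $k$ lines. This function is even, continuous and piecewise linear. Its gradient jumps by at most $1/(2k)$ across each of $2k$ lines. Subtracting a term $b_l|u_l\cdot x|$ for each jump leaves an even linear function, which is zero. So $f_y$ is a teacher with at most $4k$ neurons. A union bound over the lines gives
$$\Pr(|f_y(x)|\le r)=O(k^2r).\tag{1}$$

### 2.1 PAC-Bayes Generalization Bounds

Let $e(Q)$ and $\hat e(Q)$ be the population error and the error on $n$ samples, averaged over weights drawn from $Q$. Let $\operatorname{kl}$ be the divergence between Bernoulli distributions. Fix priors $P_j$ and positive weights with $\sum_j\pi_j\le1$, independently of the sample. By Langford and Seeger (2001) and a union bound, with probability at least $1-\delta$, all $Q$ and $j$ satisfy
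$$e(Q)\le \operatorname{Bound}(Q,P_j):=\sup\Big\{e:\operatorname{kl}(\hat e(Q),e)\le\frac{\mathrm{KL}(Q,P_j)+\log\frac{n}{\pi_j\delta}}{n-1}\Big\}.\tag{2}$$
The weights $\pi_j$ pay for tuning the prior. A single prior has weight 1.

### 2.2 Isotropic and Fisher Priors

The population FIM of the logistic model at initialization is
$$F=\mathbb E_x\big[\rho(x)\,\nabla_\theta f_{\theta_0}(x)\nabla_\theta f_{\theta_0}(x)^\top\big],\qquad \rho=\frac{e^{f_{\theta_0}}}{(1+e^{f_{\theta_0}})^2}.$$
It uses neither the labels nor the sample. An *isotropic prior* is $\mathcal N(\theta_0,\epsilon^{-1}I)$. A *Fisher prior* is
$$P=\mathcal N(\theta_0,\Sigma_p),\qquad \Sigma_p=\alpha F+\epsilon^{-1}I.$$
We measure margins against the size of a network drawn from the prior,
$$\mathcal S(P)=\big(\mathbb E_P|\mathbf a|^2\cdot\mathbb E_P\|\mathbf W\Sigma^{1/2}\|_F^2\big)^{1/2}.$$

## 3 Theoretical Results

The proofs are in the appendices.

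### 3.1 Sloppy Inputs Make Every Teacher Cheap Under the Fisher Prior

**Theorem 1 (The KL cost does not grow with the width).** *Let the inputs be sloppy, let $\gamma$ be sufficiently small in terms of $c$, and let $d\ge\log(1/\gamma)$ and $m\ge\gamma^{-11}$. There are $\alpha,\epsilon,Z>0$, depending only on $c,\gamma,d,m$, with the following property. For every teacher $f^*$, with probability at least $0.99$ over $\theta_0$, some translate $Q$ of the Fisher prior $P$ satisfies*
$$\mathrm{KL}(Q,P)\le\gamma^{-28},\qquad \mathbb E_{\theta\sim Q}\mathbb E_x\big|f_\theta(x)/Z-f^*(x)\big|\le\gamma,\qquad Z\ge\gamma\,\mathcal S(P).$$

**Corollary 2 (A width-independent generalization bound).** *In the same setting, for any distribution of labels given $x$ and any teacher, with probability at least $0.99-\delta$,*
$$\operatorname{Bound}(Q,P)\le\Pr\big(yf^*(x)\le\sqrt\gamma\big)+\sqrt\gamma+\sqrt{\frac{2(\gamma^{-28}+\log(n/\delta))}{n-1}}.$$

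**Remark 3 (Approximations of the FIM).** Both statements remain true if $F$ is replaced by its layerwise block-diagonal part. They also hold if $F$ is estimated from at least $\gamma^{-28}$ separate unlabeled inputs, with the probability taken over these inputs too. We do not analyze Kronecker-factored approximations.

### 3.2 No Posterior Repairs an Isotropic Prior

**Theorem 4 (Isotropic priors pay for the width).** *Fix $c$, a depth $L\ge1$ and $\zeta\in(0,1/2)$. Let $k$ be even and sufficiently large. Take sloppy inputs with $d\ge(\log k)/c$, the alternating $k$-sector labeling, and a bias-free ReLU student with $L$ hidden layers of width $m\ge k^2$. Put*
$$K=\min\Big\{\frac{\sqrt m}{k},\ \exp\frac{(\log k)^2}{250c}\Big\}.$$
*Let $P_j=\mathcal N(\theta_0,\epsilon_j^{-1}I)$, with $\epsilon_j$ and $\pi_j$ fixed in advance. With probability at least $1-e^{-K/2}$ over $\theta_0$, every distribution $Q$ with $e(Q)\le1/2-\zeta$ satisfies*
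$$\mathrm{KL}(Q,P_j)+\log(1/\pi_j)\ge\zeta K/2-\log2\qquad\text{for all }j.$$
*If $n<\zeta K/2$, then with probability at least $1-\delta-e^{-K/2}$ every bound in (2) exceeds $1/2-\zeta$.*

The posterior need not be Gaussian, and it need not have a margin.

**Corollary 5 (The two priors are superpolynomially separated).** *Let $L=1$, $m\to\infty$ and $d\ge\log m$, with $c,\zeta,\delta$ fixed. Use sloppy inputs and the alternating labeling, where $k$ is the least even integer above $\exp\sqrt{125c\log m}$. With the probabilities stated above:*

- *A Fisher prior admits a bound of $o(1)$ from $k^{O(1)}=m^{o(1)}$ samples.*
- *Isotropic priors need $k^{\Omega(\log k)}=m^{1/2-o(1)}$ samples to reach $1/2-\zeta$.*

*The exponent $1/2$ is sharp: with probability $1-o(1)$, an isotropic prior admits a bound of $o(1)$ from $m^{1/2+o(1)}$ samples.*

### 3.3 A Flat Tail Removes the Guarantee

*Flat-tailed inputs* are obtained from sloppy inputs by replacing $\lambda_3,\dots,\lambda_d$ with their average. In the next theorem, $F$ and $\mathcal S(P)$ are computed from these inputs.

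**Theorem 6 (The tail of the spectrum matters).** *Fix $c$ and $\zeta>0$, and let $k\to\infty$. Suppose that $k\le K\le\exp(k^{1/6})$ and $d,m\ge K^{70}$. Take flat-tailed inputs and a Fisher prior $P$ with any $\alpha\ge0$ and $\epsilon>0$ chosen independently of the labels. With probability $1-o(1)$ over $\theta_0$ and a uniformly random $k$-sector labeling $y$, every $Q$ satisfies*
$$\Pr_{\theta\sim Q,\,x}\big(y(x)f_\theta(x)>\mathcal S(P)/K\big)\ge\tfrac12+\zeta\quad\Longrightarrow\quad \mathrm{KL}(Q,P)\ge K.$$

On sloppy inputs, Theorem 1 with $\gamma=k^{-5}$ and (1) make the probability on the left tend to 1 for every $K\ge k^8$, at cost $k^{140}$. So Theorem 1 is false for flat-tailed inputs, whichever constants replace its exponents. Theorem 6 says nothing about posteriors with smaller margins.

## 4 How the Fisher Prior Moves the Features

Shift the prior mean along $\mathbb E_x[\xi(x)\nabla_\theta f_{\theta_0}(x)]$, for a function $\xi$ of our choice. This is one gradient step with residual $\xi$. Its KL cost is controlled by $\mathbb E[\xi^2/\rho]$, in which the number of neurons does not appear. Up to scaling, the step sends each neuron $(a,w)$ to
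$$\big(a+\Phi(w),\ w+a\nabla\Phi(w)\big),\qquad \Phi(w)=\mathbb E_x[\xi(x)\sigma(w\cdot x)].$$
If $\Phi$ is a large multiple of $u\cdot w$ on a small cap, the neurons that start in this cap turn towards $\pm u$. Different caps can serve different teacher neurons.

The difficulty is that one function $\Phi$ drives both layers. Cutting it off at the rim of a cap creates unwanted features, and the output weights cannot be set separately to silence them.

We give each cap a random sign, so that its whole contribution cancels on average. We then add a small perturbation well inside the cap. The first-order response to this perturbation does not depend on the sign and does not involve the rim. Gaussian integration by parts lets us make this response proportional to $|u\cdot x|$.

Sloppiness is used twice. It makes caps of vanishing radius available at polynomial cost. It also confines the teacher, up to a small error, to a subspace on which $\Sigma$ is polynomially well conditioned.

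## 5 Related Work

**PAC-Bayes bounds for networks.** Dziugaite and Roy (2017) optimize a bound whose prior is centered at the initialization. Pitas (2019), Wu et al. (2020) and Yang et al. (2022) add curvature to the posterior. The Fisher prior is due to Yang et al., who evaluate it numerically, and theirs is the closest work to ours. Dziugaite et al. (2021) show that priors built from labeled data can beat distribution-dependent ones. Livni and Moran (2020) prove a limitation of PAC-Bayes bounds for thresholds under worst-case distributions. We know of no earlier superpolynomial separation between Fisher and isotropic priors.

Our teachers already have width-independent Rademacher bounds with much better exponents (Bach, 2017). The new fact in Theorem 1 is that the Fisher prior of a dense random network puts enough mass near each of them.

**Wide Bayesian networks.** Coker et al. (2022) study factorized posteriors with bounded divergence as the width grows. Rubin et al. (2025) bound sample complexity through the prior probability of aligning with a target, and they predict scaling laws for neuron specialization that involve the square root of the width. Papagiannouli et al. (2026) study feature learning through large deviations. Vaintrob and Hänni (2026) study width-robust learnability in mean-field scaling, with divergences proportional to the width. We do not claim the scale $\sqrt m$ as new. Our separation needs it for the classification error on sloppy inputs, where a posterior could try to win by making its outputs very small.

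**Feature learning and kernels.** Ba et al. (2022) and Damian et al. (2022) show that one large gradient step learns features of single-index and low-rank targets. We borrow the large step, but we design the residual, and one simultaneous step in both layers produces an arbitrary teacher. Lower bounds for fixed features appear in Yehudai and Shamir (2019) and Kamath et al. (2020). Wortsman and Loureiro (2025) and Paquette et al. (2026) study how feature spectra inherit power-law input spectra.

Several other ingredients have earlier sources. Sampling teacher neurons is Maurey's argument (see Barron, 1993). Teachers that alternate around a plane appear in Diakonikolas et al. (2020), and counting sign changes appears in Telgarsky (2016). The kernel recursion follows Daniely et al. (2016). The smoothing of a kernel by high-dimensional noise is studied by El Karoui (2010).

## 6 Discussion

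In this model, sloppy inputs do give capacity control that a PAC-Bayes bound can certify. The certificate comes from the prior: under an isotropic prior, no description of the landscape near the trained weights can replace it.

Our exponents are far too large to predict numerical results on MNIST. We prove that a good posterior exists, and we do not show that an optimizer finds it. The best exponent in Theorem 1 remains open, as do its extensions to deeper students and non-Gaussian inputs.

## Appendix A: Gaussian Facts

We use the following standard results (Janson, 1997; Ledoux and Talagrand, 1991; Talagrand, 1996). Here $g$ is a standard Gaussian vector with law $G$.

**(F1)** The normalized Hermite coefficients of $\sigma$ satisfy $\hat\sigma_1=1/2$ and, for even $j\ge2$,
$$\hat\sigma_j^2=\frac{((j-3)!!)^2}{2\pi\, j!}\ge\frac1{2\pi j^3}.$$
For standard Gaussians $X,X'$ with correlation $s$,
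$$\kappa(s):=2\mathbb E[\sigma(X)\sigma(X')]=2\sum_j\hat\sigma_j^2s^j.$$
Moreover $\kappa(1)=1$ and $\kappa'(s)=2\Pr(X,X'>0)=1-\arccos(s)/\pi$.

**(F2)** A polynomial $\Xi(g)$ of degree at most $j$ satisfies $\|\Xi\|_r\le(r-1)^{j/2}\|\Xi\|_2$ for $r\ge2$.

**(F3)** A 1-Lipschitz function $h$ satisfies $\mathbb Ee^{rh(g)}\le e^{r\mathbb Eh+r^2/2}$. If the $r$-neighborhood of a set $\mathcal A$ has Gaussian measure at most $1/2$, then $G(\mathcal A)\le e^{-r^2/2}$.

**(F4)** Every $Q$ has a coupling with $G$ whose mean squared distance is at most $2\,\mathrm{KL}(Q,G)$.

**(F5)** For all $Q$ and $P$, bounded $h$ and events $\mathcal A$,
$$\mathbb E_Qh\le\mathrm{KL}(Q,P)+\log\mathbb E_Pe^h,\qquad \mathrm{KL}(Q,P)\ge Q(\mathcal A)\log\frac1{P(\mathcal A)}-\log2.$$

**Lemma 7 (Mass of a cap).** *Let $\omega\sim\mathcal N(0,\operatorname{diag}(\ell_i^2))$ with $1\ge\ell_1\ge\dots\ge\ell_d>0$. For every unit vector $v$ and all $p,T>0$,*
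$$\mathbb E|v\cdot\hat\omega|^p\le\prod_{i\ge2}(1+p\ell_i^2/T)^{-1/2}+\exp\Big(\tfrac12\sum_i\ell_i^2-\tfrac T4\Big).$$

*Proof.* Let $\omega_\perp$ be the component of $\omega$ orthogonal to $v$. If $|\omega|^2\le T$, then $|v\cdot\hat\omega|^p\le\exp(-p|\omega_\perp|^2/(2T))$. By interlacing, the $i$-th eigenvalue of the covariance of $\omega_\perp$ is at least $\ell_{i+1}^2$, so integration gives the first term. The second term bounds $\Pr(|\omega|^2>T)$, by Markov's inequality for $e^{|\omega|^2/4}$. ∎

**Lemma 8 (The initial logit is small).** *With probability at least $1-2/C_0$, we have $\rho(x)\ge e^{-C_0|x|}/4$ for all $x$.*

*Proof.* Write $f_{\theta_0}(x)=(md)^{-1/2}\sum_ja_j\sigma(w_j\cdot x)$ with $(a_j,w_j)$ standard Gaussian. The contraction inequality for the signs of the $a_j$ (Ledoux and Talagrand, Theorem 4.12) gives
$$\mathbb E\sup_{|x|\le1}|f_{\theta_0}(x)|\le2(md)^{-1/2}\,\mathbb E\Big|\sum_ja_jw_j\Big|\le2.$$
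Now use Markov's inequality, homogeneity, and $\rho\ge e^{-|f_{\theta_0}|}/4$. ∎

We keep the notation $(a_j,w_j)$. The initial weights of neuron $j$ are $(\nu_1a_j,\nu_0w_j)$, where $\nu_0=d^{-1/2}$ and $\nu_1=m^{-1/2}$.

## Appendix B: Proofs for Section 3.1

### B.1 Parameters and Cap Estimates

Let $t$ be the least positive integer for which
$$M=e^{-3ct^2/4},\qquad \eta=M^{1/10}$$
satisfy $\eta\le\gamma^{1.01}$. As $\gamma\to0$, we have $\eta=\gamma^{1.01+o(1)}$, $d\ge2t$ and $m\ge\eta^{-10}$.

Write $X\lesssim Y$ if $X\le e^{o(t^2)}Y$, uniformly in $d$, $m$ and the teacher. A quantity is *negligible* if it is $\lesssim M^C$ for every fixed $C$.

Put $\tau=\lambda_t$ and $\Lambda=\operatorname{diag}(\ell_i)$, where $\ell_i^2=\min(1,\lambda_i/\tau)$. Choose

- an even integer $q$ within 2 of $1/\tau$;
- an odd integer $p$ within 2 of $qe^{-\sqrt t}$;
- $J=\lceil t^{7/4}\rceil$.

Then $p,q,2^J\lesssim1$ and $p(2J+1)\le q$. For $r=e^{ct+o(t)}$,
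$$\tfrac12\sum_i\log(1+r\ell_i^2)=\tfrac12ct^2+\tfrac14ct^2+o(t^2)=\log(1/M)+o(t^2).\tag{3}$$
The two main terms come from $i\le t$ and $i>t$.

Let $(a,w)\sim\mathcal N(0,I_{1+d})$ and $\omega=\Lambda w$. A *center* $v$ is an independent copy of $\hat\omega$, and we write $s=v\cdot\hat\omega$. Lemma 7 with $T=t^3$ and (3) give $\mathbb E|s|^{p-1}\lesssim M$. This holds conditionally on $v$, and also conditionally on $w$.

Call a function of $(a,w)$ *tame* if its $L^{C\sqrt t}$ norm is $\lesssim1$ for every fixed $C$, uniformly in any other variables on which it depends. Sums and products of boundedly many tame functions are tame. So are $a$, $|\Sigma^{1/2}w|$, and $z\cdot w$ for $|z|\lesssim1$. The function $1/|\omega|$ is tame because $|\omega|^2$ dominates a chi-square variable with $t$ degrees of freedom.

Apply Hölder's inequality with exponent $\sqrt t$, and note that $M^{-1/\sqrt t}\lesssim1$. For tame $Y\ge0$ and independent centers, we obtain
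$$\mathbb E_{a,w}\big[Y|s|^{p-1}\big]\lesssim M,\qquad \mathbb E\Big[Y\prod_{i=1}^j|s_i|^{p-1}\Big]\lesssim M^j\quad(j\le4).\tag{4}$$

We also need a lower bound:
$$\mu(w):=\mathbb E_v\,s^q\gtrsim M\quad\text{with probability }1-o(1)\text{ over }w.\tag{5}$$
To prove it, write $v=\hat\omega'$. If $|\omega|\ge1$, then $1-s^2\le|\omega-\omega'|^2$. Considering $|\omega-\omega'|^2\le1/2$ and its complement separately gives $s^q\ge e^{-q|\omega-\omega'|^2}-e^{-q/2}$. The last term is negligible, and
$$\mathbb E_{\omega'}e^{-q|\omega-\omega'|^2}=\prod_i(1+2q\ell_i^2)^{-1/2}\cdot\exp\Big(-\sum_i\frac{q\ell_i^2w_i^2}{1+2q\ell_i^2}\Big).$$
The sum in the exponent has mean $O(t)$. Markov's inequality and (3) give (5).

### B.2 Functions That Are Cheap to Produce

**Lemma 9.** *Let $\Phi(w)$ be a finite sum of terms $|\omega|^{1-j}\prod_{i=1}^j(v_i\cdot\omega)$, where $j=1$ or $j\in\{2,4,\dots,q+2\}$. Let $\|\Phi\|$ be the sum of $\prod_i|v_i|$ over these terms. There is a function $\xi$ such that, for $w\ne0$ and every fixed $C$,*
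$$\Phi(w)=\mathbb E_x[\xi\,\sigma(w\cdot x)],\qquad\nabla\Phi(w)=\mathbb E_x[\xi\,\mathbf 1_{w\cdot x>0}\,x],\qquad \mathbb E_x[\xi^2e^{C|x|}]\lesssim M^{-1/3}\|\Phi\|^2.$$

*Proof.* For one term, let $H(g)$ be the projection of $\prod_i(v_i\cdot g)$ onto the Hermite polynomials of degree $j$. Wick's formula gives
$$\mathbb EH^2\le j!\prod_i|v_i|^2,\qquad \mathbb E[H\,\mathrm{He}_j(\hat\omega\cdot g)]=j!\prod_i(v_i\cdot\hat\omega).$$
Let $\Xi$ be the sum of $H/(\hat\sigma_j\sqrt{j!})$ over the terms. Then $\Phi(w)=\mathbb E[\Xi(g)\sigma(\omega\cdot g)]$, and (F1) gives $\|\Xi\|_2\lesssim\|\Phi\|$.

The law of $\sqrt\tau\Lambda g$ has a density $\mathcal D$ with respect to the input distribution, and
$$\mathcal D\le\prod_{i\le t}(\lambda_i/\tau)^{1/2}\le M^{-1/3}.$$
Set $\xi(x)=\tau^{-1/2}\,\Xi(\tau^{-1/2}\Lambda^{-1}x)\,\mathcal D(x)$. The first identity follows from the homogeneity of $\sigma$. The second follows by dominated convergence.

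Finally, let $j=q+2$. Hölder's inequality, (F2) and (F3) give
$$\mathbb E\big[\Xi^2e^{C\sqrt\tau|\Lambda g|}\big]\le\|\Xi\|_{2+2/j}^2\,\big\|e^{C\sqrt\tau|\Lambda g|}\big\|_{j+1}\le e^2\|\Xi\|_2^2\,e^{C\sqrt{\tau\operatorname{tr}\Lambda^2}+C^2\tau(j+1)/2}.$$
The last factor is $O(1)$. Multiplying by $\tau^{-1}M^{-1/3}$ proves the estimate. ∎

### B.3 One Cap Produces One Teacher Neuron on Average

Let $V$ be the span of the coordinates with $\lambda_i\ge\eta^2$. If $u\perp V$, then $\mathbb E|u\cdot x|\le\eta|u|$. If $u\in V$, then $|\Lambda^{-1}u|\le|u|/\eta$, and $u\cdot x$ has standard deviation at least $\eta|u|$.

Project the teacher's neurons onto $V$ and use $\sigma(r)=(r+|r|)/2$. Up to an $L^1$ error of $\eta$, the teacher equals
$$u_0\cdot x+\bar f(x),\qquad \bar f(x)=\mathbb E_{b,u}\big[b\,|u\cdot x|\big].$$
Here $u_0\in V$ and $|u_0|\le1$. The random pair $(b,u)$ has $|b|\le1$, and $u$ is a unit vector in $V$.

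For each such $u$, define
$$S_u=M^{-1}\,\mathbb E_w\big[\mu(w)(u\cdot w)^2ww^\top/|\omega|\big].$$
Since $\mu\lesssim M$, we have $\|S_u\|\lesssim1$. For any unit vector $u'$, the following hold together with probability at least $1/2$: the bound (5), $|\omega|\le t$, $|u\cdot w|\ge0.1$ and $|u'\cdot w|\ge0.1$. Hence $\lambda_{\min}(S_u)\gtrsim1$. Inverting the compression of $S_u$ to $V$ gives a vector $z=z(u)\in V$ with
$$|z|\lesssim1,\qquad S_uz-u\perp V,\qquad \mathbb E_x|(S_uz-u)\cdot x|\lesssim\eta.\tag{6}$$

Define the odd polynomial
$$\chi(s)=\frac{\int_0^{s^p}(1-r^2)^J\,dr}{\int_0^1(1-r^2)^J\,dr}.$$
The denominator is at least $1/(J+1)$. So the absolute values of the coefficients of $\chi$ sum to at most $(J+1)2^J\lesssim1$, and $|\chi|+|\chi'|\lesssim|s|^{p-1}$ on $[-1,1]$.

Draw a center $v$, a pair $(b,u)$ and a uniform sign $\varsigma$ independently. The *cap function* is
$$\varphi=\varsigma\Psi+\psi,\qquad \Psi(w)=\chi(s)\,(u\cdot w),\qquad \psi(w)=\eta^2b\,s^q\,\frac{(u\cdot w)(z\cdot w)}{|\omega|}.$$
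Since $u\cdot w=(\Lambda^{-1}u)\cdot\omega$, and likewise for $z$, Lemma 9 applies with $\|\varphi\|\lesssim1/\eta$. Since $|\nabla s|\le1/|\omega|$, there is a tame $Y$ with
$$|\Psi|+|\nabla\Psi|\le Y|s|^{p-1},\qquad|\psi|+|\nabla\psi|\le\eta^2Y|s|^{q-1}.\tag{7}$$

**Lemma 10.** *Let $T_\varphi(x)=\mathbb E_w\big[\varphi(w)\,|\nabla\varphi(w)\cdot x|\big]$. Then $|T_\varphi(x)|\lesssim M|x|$ for every cap function, and*
$$\mathbb E_x\big|\mathbb E_\varphi T_\varphi(x)-\eta^2M\bar f(x)\big|\lesssim\eta^3M.$$

*Proof.* The first claim follows from (4) and (7). For the second, write $\partial=x\cdot\nabla_w$ and
$$H(A,A')=(A+\psi)\,|A'+\partial\psi|-A|A'|.$$
Then $\varphi|\partial\varphi|=\varsigma\Psi|\partial\Psi|+H(\varsigma\Psi,\varsigma\partial\Psi)$. The first term has mean zero over $\varsigma$.

*Removing the rim.* Put $\varsigma'=\varsigma\operatorname{sign}s$. We claim that replacing the arguments of $H$ by $(\varsigma'u\cdot w,\varsigma'u\cdot x)$ changes $H$ by at most a negligible multiple of $Y|x|$, with $Y$ tame. There are two cases.

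- Suppose that $1-s^2>t^3/q$. Then $|s|^{q-1}\le e^{-t^3/3}$. The claim follows from (7) and the bound $|H|\le|\psi|(|A'|+|\partial\psi|)+|A||\partial\psi|$.
- Otherwise $1-s^{2p}\le pt^3/q\le e^{-\sqrt t/2}$. Then $|\chi-\operatorname{sign}s|+|\chi'|\lesssim e^{-J\sqrt t/2}$, which is negligible. So the arguments of $H$ change by negligible multiples of $Y$ and $Y|x|$, and the claim follows.

*Linearizing.* For real $r$ and $h$, we have $\big||r+h|-|r|-h\operatorname{sign}r\big|\le2|h|\mathbf 1_{|r|\le|h|}$. Therefore
$$H(\varsigma'u\cdot w,\varsigma'u\cdot x)=\operatorname{sign}(u\cdot x)\,\partial\big[(u\cdot w)\psi\big]+\mathcal E,$$
$$|\mathcal E|\le|\psi||\partial\psi|+2|u\cdot w|\,|\partial\psi|\,\mathbf 1_{|u\cdot x|\le|\partial\psi|}.$$

Centered jointly Gaussian variables $X,U$ with standard deviations $s_X,s_U$ satisfy
$$\mathbb E\big[|X|\mathbf 1_{|U|\le|X|}\big]\le4s_X^2/s_U.$$
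This is immediate if $s_X\ge s_U/2$. Otherwise write $X=\beta U+X'$, with $|\beta|\le1/2$ and $X'$ independent of $U$. The event forces $|U|,|X|\le2|X'|$, and bounding the density of $U$ gives the inequality.

Apply it over $x$, with $X=\partial\psi$ and $U=u\cdot x$, so that $s_U\ge\eta$. By (7) and (4), $\mathbb E|\mathcal E|\lesssim\eta^3M$.

*Integrating by parts.* The function $(u\cdot w)\psi$ is 2-homogeneous and smooth away from the origin. Gaussian integration by parts gives
$$\mathbb E_{v,w}\,\partial\big[(u\cdot w)\psi\big]=\mathbb E_{v,w}\big[(x\cdot w)(u\cdot w)\psi\big]=\eta^2bM\,x\cdot S_uz.$$
Now use (6) and average over $(b,u)$. ∎

### B.4 Many Caps Produce the Teacher

Put
$$\Gamma=\max(\nu_0/\nu_1,\nu_1/\nu_0),\qquad \beta_0=\frac{\nu_0}{\Gamma\nu_1},\qquad\beta_1=\frac{\nu_1}{\Gamma\nu_0}.$$
Then $\Gamma\ge1$ and $\max(\beta_0,\beta_1)=1$. Take $N=\lceil\eta^{-6}\rceil$ independent cap functions and set
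$$\Phi(w)=\bar u\cdot w+B\sum_{i=1}^N\varphi_i(w),\qquad \bar u=\frac{2u_0}{\beta_0+\beta_1},\qquad B^2=\frac{\sqrt{2\pi}}{N\eta^2M}.$$
Thus $B\asymp\eta^{-3}$, $NM\asymp\eta^4$ and $\|\Phi\|\lesssim BN/\eta\lesssim\eta^{-10}$. Define the moved neuron
$$A=\beta_1a+\Phi(w),\qquad W=\beta_0w+a\nabla\Phi(w).$$

Decompose $A=\sum_{i=0}^NA_i$ and $W=\sum_{i=0}^NW_i$, where
$$(A_0,W_0)=(\beta_1a+\bar u\cdot w,\ \beta_0w+a\bar u),\qquad (A_i,W_i)=B(\varphi_i,\ a\nabla\varphi_i)\quad(i\ge1).$$
Since $\sigma$ is 1-Lipschitz,
$$\Big|A\sigma(W\cdot x)-\sum_iA_i\sigma(W_i\cdot x)\Big|\le\sum_{i\ne j}|A_i|\,|W_j\cdot x|.$$
By (4) and (7), the right side has expectation $\lesssim BNM+(BNM)^2\lesssim\eta$.

The pair $(A_0,W_0)$ has a symmetric law. Hence
$$\mathbb E[A_0\sigma(W_0\cdot x)]=\tfrac12\mathbb E[A_0W_0]\cdot x=u_0\cdot x.$$
Also $\mathbb E_a\sigma(ar)=|r|/\sqrt{2\pi}$, so
$$\sum_{i\ge1}\mathbb E_{a,w}[A_i\sigma(W_i\cdot x)]=\frac1N\sum_{i\ge1}\frac{T_{\varphi_i}(x)}{\eta^2M}.$$
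By Lemma 10, the mean of this average over the caps is within $\lesssim\eta$ of $\bar f$ in $L^1$. Its standard deviation is $\lesssim|x|/(\eta^2\sqrt N)\le\eta|x|$.

For $j\in\{2,4\}$, expand the $j$-th powers and apply (4), according to the number of distinct caps in each product. This gives
$$\mathbb E\big[|A|^j+|\Sigma^{1/2}W|^j\big]\lesssim1+B^j\sum_{i=1}^j(NM)^i\lesssim\eta^{4-3j}.$$
By Markov's inequality, we can fix the caps so that
$$\mathbb E_x\big|\mathbb E_{a,w}[A\sigma(W\cdot x)]-f^*(x)\big|\lesssim\eta,\qquad \mathbb E_{a,w}\big[|A|^j+|\Sigma^{1/2}W|^j\big]\lesssim\eta^{4-3j}\quad(j=2,4).\tag{8}$$
This choice does not depend on $\theta_0$.

### B.5 The Finite Network

*Proof of Theorem 1.* Let $\xi$ represent $\Phi$ as in Lemma 9. Set
$$\alpha=\Gamma^2\eta^4,\qquad\epsilon^{-1}=\frac{\eta^4}{md},\qquad Z=\Gamma^2\nu_0\nu_1m,\qquad\Delta=\Gamma\,\mathbb E_x[\xi\,\nabla_\theta f_{\theta_0}],$$
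and let $Q=\mathcal N(\theta_0+\Delta,\Sigma_p)$.

*The divergence.* For every vector $h$, Cauchy-Schwarz gives
$$(\Delta\cdot h)^2\le\Gamma^2\,\mathbb E[\xi^2/\rho]\;h^\top Fh\le\eta^{-4}\,\mathbb E[\xi^2/\rho]\;h^\top\Sigma_ph.$$
Take $h=\Sigma_p^{-1}\Delta$. Lemma 8 with $C_0=1000$ and Lemma 9 show that, with probability at least $0.998$,
$$2\,\mathrm{KL}(Q,P)\le\eta^{-4}\,\mathbb E[\xi^2/\rho]\lesssim\eta^{-4-10/3-20}.$$
This is $o(\gamma^{-28})$, because $1.01\cdot82/3<28$.

*The mean network.* At $\theta_0+\Delta$, neuron $j$ has weights $(\Gamma\nu_0A^{(j)},\Gamma\nu_1W^{(j)})$, where $(A^{(j)},W^{(j)})$ is $(A,W)$ evaluated at $(a_j,w_j)$. So
$$f_{\theta_0+\Delta}(x)/Z=\frac1m\sum_jA^{(j)}\sigma(W^{(j)}\cdot x).$$
The summands are independent. By (8), the expected $L^1$ distance to $f^*$ is $\lesssim\eta+\eta^{-4}/\sqrt m\lesssim\eta$.

*The noise.* A draw from $Q$ adds perturbations $(A'_j,W'_j)$ to $(A^{(j)},W^{(j)})$. The diagonal of $\Sigma_p$ gives
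$$\mathbb E_Q|A_j'|^2\le\eta^4(|\Sigma^{1/2}w_j|^2+1),\qquad\mathbb E_Q|W'_j|^2\le\eta^4(a_j^2\operatorname{tr}\Sigma+1).\tag{9}$$
Summand $j$ changes by at most
$$|A'_j|\,|W^{(j)}\cdot x|+(|A^{(j)}|+|A'_j|)\,|W'_j\cdot x|.$$
By (8), (9) and Cauchy-Schwarz, this has expectation $\lesssim\eta^2\cdot\eta^{-1}=\eta$.

The total approximation error therefore has mean at most $\gamma^{1.01-o(1)}$ over $\theta_0$. It exceeds $\gamma$ with probability $o(1)$.

*The scale.* In the same units, a neuron drawn from $P$ is $(\beta_1a_j+A_j',\ \beta_0w_j+W_j')$. By (9), $\mathcal S(P)/Z$ has mean $O(1)$ over $\theta_0$. It exceeds $1/\gamma$ with probability $o(1)$. ∎

*Proof of Corollary 2.* Markov's inequality gives $e(Q)\le\Pr(yf^*\le\sqrt\gamma)+\sqrt\gamma$. The posterior does not depend on the sample, so Hoeffding's inequality gives $\hat e(Q)\le e(Q)+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$. Apply Pinsker's inequality in (2). ∎

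*Proof of Remark 3.* The block-diagonal part of $F$ dominates $F/2$ and has the same diagonal. So the estimate of the divergence at most doubles, and (9) is unchanged.

With $n'$ unlabeled inputs, use their empirical mean in both $F$ and $\Delta$. The estimate of the divergence and (9) then hold in expectation over these inputs. Each rescaled neuron receives a further perturbation of mean square $O(\mathbb E[\xi^2|x|^2]/n')\lesssim\eta^4$, which is handled like the noise. Markov's inequality finishes the proof. ∎

## Appendix C: Proofs for Section 3.2

Let $G$ be the standard Gaussian law on all the weights.

**Proposition 11.** *In the setting of Theorem 4, every $Q$ with $\mathrm{KL}(Q,G)\le K$ has $e(Q)\ge1/2-o(1)$, uniformly as $k\to\infty$.*

*Proof.* Take any sequence of instances with $k\to\infty$. We write $O_{\mathbb P}$ for boundedness in probability, jointly over the weights and an independent input.

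Let $p$ be an even integer within 2 of $k^{1/5}$. Lemma 7 with $T=(\log p)^3$ gives
$$\varpi:=\sup_{|v|=1}\mathbb E|v\cdot\hat x|^p\le\exp\Big(-(1-o(1))\frac{(\log k)^2}{100c}\Big).$$
Consequently
$$K\ge1,\qquad K/\sqrt m=O(p^{-5}),\qquad K^2p^C\varpi\to0\ \text{ for every fixed }C.\tag{10}$$

By homogeneity, we may write the output as $\mathbf a\cdot h(x)$, where
$$h^0=\hat x,\qquad h^{l+1}=\sqrt{2/m}\,\sigma(\mathbf W^lh^l),\qquad h=h^L.$$
Let $\kappa_L$ be the $L$-fold composition of $\kappa$. Its Taylor coefficients are nonnegative and sum to 1. They dominate those of $2^{1-L}\kappa$, so the $p$-th is $\Omega(p^{-3})$ by (F1). Under $G$, uniformly in $x$ and $x'$,
$$\mathbb E\big(h(x)\cdot h(x')-\kappa_L(\hat x\cdot\hat x')\big)^2=O(1/m),\qquad\mathbb E|h(x)-h(x')|^2\le2^L|\hat x-\hat x'|^2.\tag{11}$$

Both estimates follow by induction over the layers. The second uses only that $\sigma$ is 1-Lipschitz. For the first, let $C$ be the $2\times2$ Gram matrix at one layer, and put $r=\sqrt{C_{11}C_{22}}$. The next inner product has conditional mean $r\kappa(C_{12}/r)$ and conditional variance at most $6r^2/m$. For every $s\in[-1,1]$,
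$$|r\kappa(C_{12}/r)-\kappa(s)|\le2\max_i|C_{ii}-1|+|C_{12}-s|,$$
which closes the induction.

*Step 1: the hidden layers can be returned to their prior.* Let $(\mathbf a',\mathbf W')\sim Q$. By (F4), couple $\mathbf W'$ with standard Gaussian hidden weights $\mathbf W$. Given $\mathbf W'$, and conditionally independently of $\mathbf W$, couple $\mathbf a'$ with a standard Gaussian $\mathbf a$. Then $\mathbf a$ is independent of $(\mathbf W,\mathbf W')$. The chain rule and the convexity of KL give
$$\mathbb E|\mathbf W'-\mathbf W|^2\le2K,\qquad\mathbb E|\mathbf a'-\mathbf a|^2\le2K,\qquad\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\mathbf a'\mid\mathbf W),\mathcal N(0,I)\big)\le K.$$

Let $h$ and $h'$ be the features under $\mathbf W$ and $\mathbf W'$. They satisfy
$$|h'^{\,l+1}-h^{l+1}|\le\sqrt{2/m}\,\big(\|\mathbf W'^{\,l}\|\,|h'^{\,l}-h^l|+\|\mathbf W'^{\,l}-\mathbf W^l\|\,|h^l|\big).$$
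The first term vanishes for $l=0$. For $l\ge1$ we have $\|\mathbf W'^{\,l}\|=O_{\mathbb P}(\sqrt m)$. Thus $|h'(x)-h(x)|=O_{\mathbb P}(\sqrt{K/m})$. Using the independence of $\mathbf a$,
$$\mathbf a'\cdot(h'-h)=\mathbf a\cdot(h'-h)+(\mathbf a'-\mathbf a)\cdot(h'-h)=O_{\mathbb P}(K/\sqrt m)=O_{\mathbb P}(p^{-5}).$$

*Step 2: the output is rarely very small.* Draw $N=\lceil Kp\rceil$ independent inputs $x^{(i)}$. By (10), $\sum_{i\ne j}|\hat x^{(i)}\cdot\hat x^{(j)}|^p\to0$ in probability. Every Taylor term of $\kappa_L$ is a positive semidefinite kernel. So the Gram matrix of $\kappa_L$ on these inputs has least eigenvalue $\Omega(p^{-3})$, with probability $1-o(1)$.

By (11), the Gram matrix of the $h(x^{(i)})$ differs from it by $O_{\mathbb P}(N/\sqrt m)=O_{\mathbb P}(p^{-4})$ in Frobenius norm. It therefore has the same property.

Fix $\mathbf W$ and inputs for which this holds. Each $\mathbf a\cdot h(x^{(i)})$ has conditional variance $\Omega(p^{-3})$ given the preceding ones. Hence
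$$\log\mathbb E_{\mathbf a}\exp\sum_i\mathbf 1\{|\mathbf a\cdot h(x^{(i)})|\le p^{-2}\}=O(Np^{-1/2}).$$
Apply (F5) to the law of $\mathbf a'$ given $\mathbf W$, average, and divide by $N$. We obtain
$$\Pr\big(|\mathbf a'\cdot h(x)|\le p^{-2}\big)\le K/N+O(p^{-1/2})+o(1)=o(1).$$

*Step 3: the output is close to a function with few sign changes.* Let $\Pi$ be the $L^2$ projection onto polynomials in $\hat x$ of degree at most $p$. The operator $I-\Pi$ annihilates the Taylor terms of $\kappa_L$ up to degree $p$. The remaining kernel is bounded in absolute value by $|\hat x\cdot\hat x'|^p$, so its operator norm is at most $\varpi$ by Schur's test. By (11), the kernel $h(x)\cdot h(x')$ differs from $\kappa_L$ by $O_{\mathbb P}(m^{-1/2})$ in Hilbert-Schmidt norm. Hence
$$\big\|(I-\Pi)[(\mathbf a'-\mathbf a)\cdot h]\big\|_{L^2}^2\le|\mathbf a'-\mathbf a|^2\big(\varpi+O_{\mathbb P}(m^{-1/2})\big)=O_{\mathbb P}(p^{-5}).$$

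Write $(x_1,x_2)=r(\cos\vartheta,\sin\vartheta)$. Obtain $\bar x$ from $x$ by rounding $\vartheta$ down to a multiple of $2\pi/p^3$. By (11), $\mathbf a\cdot(h(x)-h(\bar x))=O_{\mathbb P}(p^{-3})$. So the function
$$\tilde f(x)=\mathbf a\cdot h(\bar x)+\Pi[(\mathbf a'-\mathbf a)\cdot h](x)$$
and the posterior output are both within $O_{\mathbb P}(p^{-5/2})$ of $\mathbf a'\cdot h(x)$. By Step 2, their predictions agree with probability $1-o(1)$.

*Step 4: few sign changes give no correlation.* Fix the weights, $r$, and $x_3,\dots,x_d$. On each of $p^3$ arcs, $\tilde f$ is a trigonometric polynomial in $\vartheta$ of degree at most $p$. Its prediction $\tilde y$ thus has $O(p^4)$ jumps.

The density of $(r,\vartheta)$ is $O(re^{-r^2/2})$ and has four monotone pieces in $\vartheta$. Its product with $\tilde y$ therefore has total variation $O(p^4re^{-r^2/2})$ in $\vartheta$. The alternating labels have a periodic antiderivative bounded by $\pi/k$. Integrating by parts in $\vartheta$, and then integrating over the other variables, gives $|\mathbb E[y\tilde y]|=O(p^4/k)=o(1)$. ∎

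*Proof of Theorem 4.* Let $\mathcal A$ be the set of weights with error at most $1/2-\zeta/2$. For large $k$ we have $G(\mathcal A)\le e^{-K}$. Otherwise $G(\cdot\mid\mathcal A)$ would contradict Proposition 11.

Averaged over $\theta_0$, the prior $P_j$ is a centered Gaussian with independent entries and one variance per layer. The set $\mathcal A$ is invariant under positive rescaling of each layer, so $\mathbb E_{\theta_0}P_j(\mathcal A)=G(\mathcal A)$. By Markov's inequality, $\sum_j\pi_jP_j(\mathcal A)\le e^{-K/2}$ with probability at least $1-e^{-K/2}$. If $e(Q)\le1/2-\zeta$, then $Q(\mathcal A)\ge\zeta$, and (F5) gives the first claim.

Suppose also that (2) holds and that some bound is at most $1/2-\zeta$. Then $e(Q)\le1/2-\zeta$. The bound increases with $\hat e(Q)$, and $\operatorname{kl}(0,1/2)=\log2$. Hence $\mathrm{KL}(Q,P_j)+\log(1/\pi_j)\le(n-1)\log2$. The first claim now gives $n\ge\zeta K/2$. ∎

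*Proof of Corollary 5.* For the first statement, use Corollary 2 with $f^*=f_y$, $\gamma=k^{-5}$ and $n=k^{141}$, together with (1). The second is Theorem 4, in which $K=\sqrt m/k$.

For sharpness, take $\epsilon=1$ and $R^2=k^5\sqrt m$. For each of the at most $4k$ neurons of $f_y$, translate the prior mean of one student neuron by $R\sqrt{|b_l|}\,(\operatorname{sign}b_l,u_l)$. This costs at most $R^2$ in KL.

Averaged over $\theta_0$, the remaining randomness consists of independent centered Gaussians of variance at most 2. Therefore
$$\mathbb E|f_\theta(x)-R^2f_y(x)|=O(\sqrt m+R\sqrt k+k)=o(R^2/k^2).$$
By (1), the expected error tends to zero. Apply Markov's inequality to the training error, and Pinsker's inequality in (2) with $n=\lceil kR^2\rceil$. ∎

## Appendix D: Proof of Theorem 6

Here $\Sigma$ is the flat-tailed covariance. Its tail has trace $\bar\lambda$, which is bounded above and below by positive constants.

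*Step 1: a norm on the weights.* Let $s_1^2=\mathbb E_P|\mathbf a|^2$ and $s_0^2=\mathbb E_P\|\mathbf W\Sigma^{1/2}\|_F^2$, so that $\mathcal S(P)=s_0s_1$. Define
$$\|\theta\|_*^2=|\mathbf a|^2/s_1^2+\|\mathbf W\Sigma^{1/2}\|_F^2/s_0^2.$$
Then $P(\|\theta\|_*>3)\le2/9$. By Cauchy-Schwarz,
$$\mathbb E_x|f_\theta-f_{\theta'}|\le\mathcal S(P)\,\|\theta-\theta'\|_*\,(\|\theta\|_*+\|\theta'\|_*).\tag{12}$$

Apply Lemma 8 with $C_0=\log\log k$, and put $c_0=\mathbb E[e^{-C_0|x|}x_1^2]/8\ge(\log k)^{-O(1)}$. The input distribution is invariant under sign changes of its coordinates. This gives
$$\mathbb E_x[\rho\,\sigma(w_j\cdot x)^2]\ge c_0w_{j1}^2,\qquad\mathbb E_x[\rho\,\mathbf 1_{w_j\cdot x>0}\,x^\top\Sigma x]\ge c_0.$$
Summing over neurons, with probability $1-o(1)$,
$$s_1^2\ge m(\epsilon^{-1}+\alpha\nu_0^2/K^2),\qquad s_0^2\ge m(\epsilon^{-1}+\alpha\nu_1^2/K^2).$$

Let $\mathcal B=\{\Sigma_p^{1/2}h:|h|\le K\}$. Since $\rho\le1$, each element of $\mathcal B$ has the form
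$$\sqrt\alpha\,\mathbb E_x[\xi\,\nabla_\theta f_{\theta_0}]+\epsilon^{-1/2}h,\qquad\|\xi\|_{L^2}\le K,\quad|h|\le K.$$
The second term has $*$-norm at most $K/\sqrt m$. The first has $*$-norm at most $K\langle\xi,\mathcal K\xi\rangle^{1/2}$, where $\mathcal K$ is the integral operator with kernel
$$\mathcal K(x,x')=\frac1m\sum_j\Big[\sigma(w_j\cdot x)\sigma(w_j\cdot x')+a_j^2\,\mathbf 1_{w_j\cdot x>0}\mathbf 1_{w_j\cdot x'>0}\,x^\top\Sigma x'\Big].$$

*Step 2: $\mathcal K$ is nearly of low rank.* We make three approximations in Hilbert-Schmidt norm.

First, $\mathcal K$ is within $O_{\mathbb P}(m^{-1/2})$ of its mean. By (F1), this mean is
$$\tfrac12|x||x'|\,\kappa(\hat x\cdot\hat x')+\tfrac12\kappa'(\hat x\cdot\hat x')\,x^\top\Sigma x'.$$

Second, split $x=(x_\parallel,x_\perp)$ after two coordinates. The variables $|x_\perp|^2-\bar\lambda$, $x_\perp\cdot x'_\perp$ and $x_\perp^\top\Sigma x'_\perp$ are $O(d^{-1/2})$ in every fixed $L^r$ norm. Put
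$$R(x)=(|x_\parallel|^2+\bar\lambda)^{1/2},\qquad\tilde s=\frac{x_\parallel\cdot x'_\parallel}{R(x)R(x')}.$$
Replace $|x|$ and $|x'|$ by $R(x)$ and $R(x')$, replace $\hat x\cdot\hat x'$ by $\tilde s$, and drop the tail of $x^\top\Sigma x'$. Since $\kappa$ is Lipschitz and $\kappa'$ is $\frac12$-Hölder, the error is $O(d^{-1/4})$.

Third, truncate both power series in $\tilde s$ at degree $D$. The result has rank $O(D^2)$, because $x_\parallel$ has two coordinates. We have $|\tilde s|^D\le\exp(-\bar\lambda D/(2R(x)^2))$. Splitting at $R(x)^2=\sqrt D$ shows that the error is $e^{-\Omega(\sqrt D)}$.

Take $D$ to be a large constant times $(\log K)^2$, and recall that $d,m\ge K^{70}$. With probability $1-o(1)$, only $O(\log^4K)$ eigenvalues of $\mathcal K$ exceed $K^{-16}$. With probability $1-o(1)$ none exceeds $K$, since the trace has bounded mean.

It follows that $\mathcal B$ has $*$-radius at most $K^3$ and lies within $2K^{-6}$ of a subspace of dimension $O(\log^4K)$. So $\mathcal B$ has a $K^{-5}$-net of size $\exp(O(\log^5K))\le\exp(O(k^{5/6}))$.

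*Step 3: counting labelings.* Fix $\theta_0$ for which the above holds. Let $\mathcal A_y$ be the set of weights with
$$\Pr_x\big(y(x)f_\theta(x)>\mathcal S(P)/K\big)\ge\tfrac12+\tfrac\zeta2.$$
Fix $\theta$ with $\|\theta\|_*\le3$, and suppose that $\theta+\mathcal B$ meets $\mathcal A_y$. By (12), some point of the translated net is within $3\mathcal S(P)/K^2$ in $L^1$ of a network in $\mathcal A_y$. By Markov's inequality, that net point has accuracy at least $1/2+\zeta/4$.

Each pair of sectors has mass $O(1/k)$. By Hoeffding's inequality over the labels, a fixed classifier reaches this accuracy with probability $e^{-\Omega(\zeta^2k)}$. A union bound over the net, and the symmetry of $\mathcal B$, give
$$\Pr_y(\theta\in\mathcal A_y+\mathcal B)\le e^{-\Omega(k)}.$$

By Fubini's theorem and Markov's inequality, $P(\mathcal A_y+\mathcal B)\le2/9+o(1)\le1/2$ with probability $1-o(1)$ over $y$. Then (F3) gives $P(\mathcal A_y)\le e^{-K^2/2}$. A posterior that satisfies the margin condition has $Q(\mathcal A_y)\ge\zeta/2$. By (F5), for large $k$,
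$$\mathrm{KL}(Q,P)\ge\zeta K^2/4-\log2\ge K.\qquad∎$$
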